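# Parallel Search with no Coordination and no Treasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-coordinating search, $k$ agents run the same randomized protocol with independent coins, and each opens one box per step. Korman and Rodeh found the fastest such protocol for reaching a treasure whose distribution is known. We ask how quickly the agents can establish that there is *no* treasure, that is, open all of $M$ boxes.

For two agents we show that the optimal expected time lies between $2M/3$ and $2M/3+1$. When $M$ is a power of two, it is exactly optimal to XOR the step counter with a random mask. For many agents, as $k\to\infty$ and $M/k\to\infty$, the optimal expected time is
$$\frac Mk\big(\ln k-\ln\ln k+\ln\ln\ln k+o(1)\big).$$
If the boxes are ordered but $M$ is unknown, the factor in parentheses becomes $\ln k+O(1)$ in the worst case over large $M$. The lower bounds hold for all non-coordinating algorithms.

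## 1 Introduction

We study the parallel search model of Fraigniaud, Korman and Rodeh [1, 2]. Boxes are numbered $1,2,\ldots$, and each of $k\ge2$ agents opens at most one box per step. A *non-coordinating algorithm* is a distribution over sequences of boxes, which may depend on $k$. Every agent follows its own independent sample. The attraction of these algorithms is their robustness: an algorithm designed for $k$ agents keeps its guarantee whenever at least $k$ agents survive an oblivious adversary.

In [1, 2] a treasure is sure to exist. Many searches, such as a search for a counterexample or a bug, come with no such promise. If the boxes $1,\ldots,M$ are all empty, an observer collecting the agents' reports learns this only when each of them has been opened. We call this moment the *cover time*. Coordinated agents need $\lceil M/k\rceil$ steps. How many do non-coordinating agents need?

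Write $\mathbb C_k(A,M)$ for the expected cover time of algorithm $A$, and $\mathbb C^*_k(M)$ for its minimum over all non-coordinating algorithms. As in [1], $\mathbb T_k(A,x)$ is the expected time until box $x$ is opened.

The analysis in [1] uses only the probability that one agent has opened box $x$ by time $t$. Call an algorithm *balanced* if this probability is $t/M$ for all $x,t\le M$. By strict convexity, the balanced algorithms are exactly those that are optimal for finding a uniformly placed treasure. Yet their cover times can be very different. Here are two examples, with $k$ fixed and $M\to\infty$.

- The optimal algorithm $A^\star$ of [1] opens the boxes in a uniformly random order. Its cover time is asymptotic to $M$, so it has no speedup at all. Indeed, a box is among the last $\alpha M$ boxes of every agent with probability about $\alpha^k$, and these events are pairwise negatively correlated.
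- Each agent can instead start at a random box and proceed cyclically. The cover time is the largest gap between starting points, whose mean is asymptotic to $\frac Mk(1+\frac12+\cdots+\frac1k)$ [9].

The cover time therefore depends on the correlations between the choices of a single agent, and these are what we optimize.

### 1.1 Our Results

We start with two agents. When $M$ is a power of two, number the boxes $0,\ldots,M-1$. In algorithm $A_{\rm xor}$, an agent draws a uniform $r$ from this range and opens $r\oplus0,\ r\oplus1,\ r\oplus2,\ldots$.

**Theorem 1.** *For every $M$, $\ \frac23M\le \mathbb C_2^*(M)\le\frac23M+1$. If $M$ is a power of two, then*
$$\mathbb C_2^*(M)=\mathbb C_2(A_{\rm xor},M)=\frac{2M}3+\frac1{3M}.$$

Our main result concerns many agents. From here on, $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $M$ and in the algorithm. Let
$$\Lambda(k)=\ln k-\ln\ln k+\ln\ln\ln k .$$

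**Theorem 2.** *For every $M$,*
$$\big(\Lambda(k)-o(1)\big)\frac Mk\ \le\ \mathbb C^*_k(M)\ \le\ \big(\Lambda(k)+o(1)\big)\frac Mk+2 .$$
*The upper bound is achieved by an algorithm $A_{\rm repair}$ that also satisfies $\mathbb T_k(A_{\rm repair},x)\le(1+o(1))\frac Mk+2$ for all $x\le M$.*

In $A_{\rm repair}$ each agent first opens one of about $k/\ln k$ blocks. Coupon collecting on these blocks accounts for the first two terms of $\Lambda$. With probability of order $1/\ln\ln k$ some block is missed, and the agents then cover it in small random pieces. The third term comes from balancing this risk against the length of the blocks.

Suppose that the treasure is absent with some probability and uniform otherwise, and that the search ends when it is found or all boxes have been opened. Since $A_{\rm xor}$ is balanced, it is optimal for two agents whatever that probability is. Since finding a uniform treasure takes expected time at least $M/(k+1)$ [1], $A_{\rm repair}$ is likewise optimal up to $o(M/k)+2$ steps. For large $k$, however, the two goals cannot in general both be met exactly.

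**Theorem 3.** *Every balanced algorithm $A$ on $M$ boxes has $\mathbb C_k(A,M)\ge(\Lambda(k)+1-o(1))\frac Mk$. If $k!$ divides $M$, some balanced algorithm has $\mathbb C_k(A,M)\le(\Lambda(k)+1+o(1))\frac Mk$.*

Finally, we consider a single algorithm that has to serve all $M$. The saving of $\ln\ln k$ is then lost.

**Theorem 4.** *For all sufficiently large $k$ there is an algorithm $A_{\rm residue}$ such that, for every $M$,*
$$\mathbb C_k(A_{\rm residue},M)\le(\ln k+4)\frac Mk+2 .$$
*For such $k$, every non-coordinating algorithm $A$ has $\limsup_{M\to\infty}\frac kM\,\mathbb C_k(A,M)\ge\ln k-4$.*

This applies when there are several treasures and the first one must be identified, which requires opening all earlier boxes. For large $k$ and any distribution of its position, $A_{\rm residue}$ takes expected time at most $2+(\ln k+4)T$, where $T$ is the coordinated optimum.

We do not determine the optimum for fixed $k\ge3$, or the exact additive constant in Theorem 4.

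### 1.2 Related work

For a treasure placed by an adversary, Fraigniaud, Korman and Rodeh [2] proved that the best speedup is $(k+1)^2/4k$. Korman and Rodeh [1] solved the Bayesian problem; see also [3], and [4] for competing agents. These works concern reaching one box. To our knowledge, the optimal cover time has not been studied in this model.

The closest results concern coupon collecting with random subsets [5, 6, 7]. There the size of a subset is fixed and one counts draws. Zderzhikov and Shabanov [7] recently proved that if $t$ divides $M$, then $k$ independent, identically distributed $t$-sets are most likely to cover $M$ points when each is a uniform block of a fixed partition. For $k=2$ and any $t<M$, the best probability is $1-1/\lfloor M/(M-t)\rfloor$, by the Motzkin–Straus theorem [8] (see [7]).

These results treat one deadline $t$ at a time. Summing over $t$ gives lower bounds for our problem, and the cyclic algorithm gives upper bounds. As $M\to\infty$, they compare with ours as follows.

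| | Lower bound from [7, 8] | Optimum (this paper) | Cyclic algorithm |
|---|---|---|---|
| $k=2$, in units of $M$ | $\pi^2/6-1\approx0.645$ | $2/3$ | $3/4$ |
| large $k$, in units of $M/k$ | $\ln k-\ln\ln k-O(1)$ | $\Lambda(k)+o(1)$ | $\ln k+O(1)$ |

The first column falls short because the sets an agent has opened at different times are nested. Our lower bounds in Theorems 1 and 2 measure the resulting conflict between deadlines.

Malewicz, Russell and Shvartsman [10] design schedules for processors that perform tasks without communicating, with the aim of limiting redundant work. Cover times of independent random walks are studied in [11]. There the graph dictates the motion, whereas we optimize over all protocols.

Several of our tools are borrowed. Lemma 5 is a second-moment form of Finner's inequality [12]. Conditioning on one uncovered point and then applying Harris's inequality [13] follows Janson [14]. Viewing the uncovered set as a union of clumps follows Aldous [15]. The weights $1/x^2$ in Section 4 come from [2].

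## 2 Two Searchers

When $M$ is known, skipping repeated or irrelevant boxes and appending missing ones cannot increase the cover time. In lower bounds we may therefore assume that each agent follows a random permutation of the $M$ boxes.

**Proof of Theorem 1.** For the upper bound, split the boxes recursively into fixed halves whose sizes differ by at most one. An agent tosses one coin for each depth $j\ge1$. At every split of that depth, the coin decides which half it completes first. When $M$ is a power of two, this is $A_{\rm xor}$.

With probability $2^{-j}$, the coins of the two agents first differ at depth $j$. The depth-$j$ parts that they leave for last are then disjoint, and each has at least $\lfloor M/2^j\rfloor$ boxes. So the expected cover time is at most
$$M-\sum_{j\ge1}2^{-j}\lfloor M/2^j\rfloor .$$
This is always at most $2M/3+1$, and it equals $2M/3+1/(3M)$ for a power of two.

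For the lower bound, the case $M=1$ is trivial, so first let $M\ge2$ be a power of two. Let $R_s$ and $R'_s$ be the sets of the last $s$ boxes of the two agents. Let $D\le M/2$ be the largest $s$ for which they are disjoint. The cover time is $M-D$.

For $s\ge D$, every box of $R_s\cap R'_s$ lies outside $R_D$ or outside $R'_D$. Hence $|R_s\cap R'_s|\le\min\{s,2(s-D)_+\}$ for all $s$. Equivalently,
$$\psi_s:=\min\{2D,2s\}-\min\{2D,s\}\ \le\ s-|R_s\cap R_s'| .$$
The agents are independent and identically distributed, so
$$\mathbb E|R_s\cap R'_s|=\sum_x\Pr[x\in R_s]^2\ge s^2/M .$$
The sum of $\psi_s$ over $s=1,2,4,\ldots,M/2$ telescopes to $2D-\min\{2D,1\}=2D-\psi_1$. Therefore
$$2\,\mathbb ED\le\Big(1-\frac1M\Big)+(M-1)-\frac{M^2-1}{3M}=\frac23\Big(M-\frac1M\Big),$$
as required.

For general $M$, replace each box by $c=\lceil 2^m/M\rceil$ boxes that are opened consecutively. This gives $c\,\mathbb C_2^*(M)\ge\mathbb C^*_2(cM)\ge\mathbb C_2^*(2^m)\ge\frac23\,2^m$. Now let $m\to\infty$. ∎

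## 3 Number of Boxes is Known

### 3.1 Preliminaries

For the lower bounds we replace the $k$ agents by a *Poisson team*, whose size is Poisson with mean $K=k+k^{2/3}$. It has fewer than $k$ members with probability at most $\varepsilon=e^{-k^{1/3}/4}$. Extra agents can only help, so at any time
$$\Pr[\text{the $k$ agents have not finished}]\ \ge\ \Pr[\text{the Poisson team has not finished}]-\varepsilon. \tag{1}$$
In the lower bounds we write
$$L=\ln K,\qquad \ell=\ln L,\qquad \Lambda=\Lambda(K)=L-\ell+\ln\ell .$$
Note that $\frac kK\Lambda=\Lambda(k)+o(1)$.

The sets opened by the members of a Poisson team by a given time form a *Poisson family*. This means that each possible set occurs an independent Poisson number of times, and we call the mean of that number its *rate*. If the sets containing $x$ have total rate $\lambda_x$, then $x$ is uncovered with probability $e^{-\lambda_x}$.

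Give every box the same mass $w$. Write $|X|$ for the mass of a set of boxes, and $\int_X f(x)\,dx$ for $w\sum_{x\in X}f(x)$. The following is proved in Appendix A.

**Lemma 5.** *Consider a Poisson family of subsets of a finite set, each of mass at most $h>0$. Let $U$ be the uncovered set and $m=\mathbb E|U|$. Then*
$$\mathbb E|U|^2\le m^2+hm\qquad\text{and}\qquad\Pr[U=\emptyset]\le\frac h{h+m}.$$

Until the end of Section 3.3 we take $w=K/M$, and let each step last $w$ units of time. The total mass is then $K$, and by time $s$ an agent has opened mass at most $s$. Let $\Theta$ be the cover time of the Poisson team in these units. Let $\lambda_x(s)$ be the rate of agents that open $x$ by time $s$. Its average over the boxes is at most $s$.

Put $m(s)=\int e^{-\lambda_x(s)}dx$. Jensen's inequality gives $m(s)\ge Ke^{-s}$, so by Lemma 5,
$$\Pr[\Theta\le s]\le L/m(s)\le e^{s-L+\ell}\qquad(0\le s\le L). \tag{2}$$
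This gives the first two terms of $\Lambda$. To get the rest we must compare different times.

### 3.2 Main Lemma

Suppose that the team has a fair chance of having finished by time $\tau$. Near the optimum, the *expected* uncovered mass is still $L^{1-o(1)}$. Most of this expectation must then come from large holes. The next lemma says that such holes persist until their boxes have received an additional rate of almost $\ell$.

**Lemma 6.** *Fix $0<\eta<1$, and let $k$ be large enough in terms of $\eta$. Let $\tau\le L$ be a multiple of $w$ with $\Pr[\Theta\le\tau]\ge1/\ell$, and let $0\le\delta\le\ell$. Let $W$ be a set of boxes such that*
$$\lambda_x(\tau)\ge L/2\quad\text{and}\quad\lambda_x(\tau+\delta)-\lambda_x(\tau)\le(1-\eta)\ell\qquad\text{for all }x\in W .$$
*Then, with $m_W=\int_We^{-\lambda_x(\tau)}dx$,*
$$\Pr[\Theta>\tau+\delta]\ \ge\ \frac{m_W}{m_W+L}-L^{-\eta/10}.$$

Here $m_W$ is measured at time $\tau$. Applying Lemma 5 at time $\tau+\delta$ could lose a factor of $L^{1-\eta}$. The difficulty in the proof is that the holes at time $\tau$ are not independent of what the agents do next. We handle this in Appendix B by separating the few agents that strongly influence a hole from the many that barely do.

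### 3.3 Lower Bound

We prove the lower bounds of Theorems 2 and 3 together. Let $\beta=1$ if the algorithm is balanced, and $\beta=0$ otherwise. By (1), it suffices to show for each fixed $0<\eta<1$ that
$$\int_0^{2L}\Pr[\Theta>s]\,ds\ \ge\ \Lambda+\beta+3\ln(1-\eta)-o(1). \tag{3}$$

Let $\tau$ be the first time at which $\Pr[\Theta\le\tau]\ge1/\ell$. It is a multiple of $w$, and (2) gives $\tau\ge\Lambda-2\ln\ell$. Using (2) below $\Lambda-2\ln\ell$, and the definition of $\tau$ above it,
$$\int_0^{\min\{\tau,\Lambda+1\}}\Pr[\Theta\le s]\,ds\le\frac1\ell+\frac{2\ln\ell+1}\ell=o(1).$$
This proves (3) if $\tau\ge\Lambda+1$. So assume $\tau<\Lambda+1\le L$. Then $m(\tau)\le L\ell$ by (2). With $\Delta=(1-\eta)\ell$, it remains to show that
$$I:=\int_0^\Delta\Pr[\Theta>\tau+\delta]\,d\delta\ \ge\ \Lambda+\beta-\tau+3\ln(1-\eta)-o(1). \tag{4}$$

**How long a box waits.** Write $\lambda_x=\lambda_x(\tau)$, and let
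$$\delta_x=\sup\{\delta\in[0,\Delta]:\lambda_x(\tau+\delta)-\lambda_x\le\Delta\}.$$
Since $\tau$ is a multiple of $w$, the average of $\lambda_x(\tau+\delta)-\lambda_x$ is at most $\delta$. By Markov's inequality, for $\delta\le\Delta$ the fraction of boxes with $\delta_x<\delta$ is at most $\delta/\Delta$. So for a uniform box $x$, $\delta_x$ stochastically dominates a uniform variable on $[0,\Delta]$. In a balanced algorithm all the increments are equal, and so every $\delta_x$ is $\Delta$. In both cases,
$$\frac1K\int\ln\delta_x\,dx\ \ge\ \ln\Delta-1+\beta. \tag{5}$$

**Applying the Main Lemma.** Use Lemma 6 with $W=\{x:\lambda_x\ge L/2,\ \delta_x>\delta\}$, and write $m_\delta$ for $m_W$. It is non-increasing in $\delta$, and
$$I\ge\int_0^\Delta\frac{m_\delta}{m_\delta+L}\,d\delta-o(1).$$
If $m_{\sqrt\ell}\ge\eta L$, then $I\ge\eta\sqrt\ell/2-o(1)>2\ln\ell+1$, and (4) holds.

Otherwise the integrand is at least $(1-\eta)m_\delta/L$ for $\delta\ge\sqrt\ell$. Define
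$$G=\{x:\lambda_x\ge L/2,\ \delta_x\ge\sqrt\ell/\eta\},\qquad e^{z_x}=(1-\eta)^2\,\frac KL\,e^{-\lambda_x}\delta_x .$$
Exchanging the order of integration,
$$I+o(1)\ \ge\ \frac{1-\eta}L\int_Ge^{-\lambda_x}(\delta_x-\sqrt\ell)\,dx\ \ge\ \frac1K\int_Ge^{z_x}dx\ \ge\ \frac1K\int_G(1+z_x)\,dx .$$
By (5), the average of $1+z_x$ over *all* boxes is at least $\Lambda+\beta-\tau+3\ln(1-\eta)$.

It remains to bound the contribution of the boxes outside $G$. Their fraction is
$$f\le\frac{m(\tau)e^{L/2}}K+\frac{\sqrt\ell}{\eta\Delta}=O(\ell^{-1/2}).$$
The average of $e^{z_x}$ is at most $m(\tau)\Delta/L\le\ell^2$. Also, $1+z\le3\ln\ell+e^z/\ell^3$ for every real $z$. So these boxes contribute at most $3f\ln\ell+1/\ell=o(1)$. This proves (4). ∎

### 3.4 Upper Bound

The lower bound suggests what an optimal algorithm should do. Equality in (5) asks that the boxes be repaired one group after another. Equality in $e^z\ge1+z$ asks that a box whose repair comes later be proportionally less likely to be missed.

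In this section and Appendix C we use $k$ in place of $K$, so $L=\ln k$, $\ell=\ln L$, $\Lambda=\Lambda(k)$ and $w=k/M$. Place box $x$ at the point $(x-1)w$ of $[0,k)$. To *sweep* a half-open interval of length $s$ is to open its boxes in a uniformly random order, and then idle if needed, so that exactly $\lceil s/w\rceil$ steps are used.

Given parameters $g$ and $b_0$, set
$$n=g\Big\lceil\frac k{gb_0}\Big\rceil,\qquad b=\frac kn,\qquad q=\Big\lfloor\frac{gb}{\ell+\ln\ell}\Big\rfloor,\qquad\mu_j=b+\ln j-\frac{\ln g!}g\quad(1\le j\le g).$$
Cut $[0,k)$ into $n$ *blocks* of length $b$, and each block into $q$ equal *pieces*. Divide the blocks into $g$ equal *groups*.

> **Algorithm $A_{\rm repair}$.**
> 1. Choose one block, where each block of group $j$ has probability $\mu_j/k$. Sweep it.
> 2. In stage $i=1,2,\ldots$, choose a uniformly random piece of the group $j\equiv i \pmod g$. Sweep it.

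The $\mu_j$ average to $b$, so the probabilities in the first step sum to $1$. The following is proved in Appendix C.

**Claim 7.** *Let $(g,b_0)$ be $(\lceil\sqrt\ell\,\rceil,\Lambda-1)$ or $(1,\Lambda)$. Then for all $M$ and all $x\le M$,*
$$\mathbb C_k(A_{\rm repair},M)\le(b_0+1+o(1))\frac Mk+2,\qquad\mathbb T_k(A_{\rm repair},x)\le(1+o(1))\frac Mk+2 .$$

The first choice of parameters completes the proof of Theorem 2.

For Theorem 3, take the second choice and suppose that $k!$ divides $M$, so that the additive $2$ is $o(M/k)$. There are $nq\le k$ pieces, so they all contain the same number of boxes. The algorithm is then invariant under all permutations of the boxes that preserve the partitions into blocks and pieces, and these act transitively.

Let agents skip boxes that they have already opened. This keeps the invariance and delays nothing. Each agent now almost surely follows a permutation, and its $t$-th entry is uniform. So the algorithm is balanced, and Theorem 3 follows.

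## 4 Number of Boxes is Unknown

### 4.1 Lower Bound

Fix an algorithm, and let $\Theta_x$ be the number of steps that its $k$ agents need to cover $\{1,\ldots,x\}$. We combine all $x$ by setting
$$\Phi(t)=\sum_{x\ge1}\frac{\Pr[\Theta_x>t]}{x^2}.$$
The next claim is derived from Lemma 5 in Appendix D.

**Claim 8.** *For all sufficiently large $k$, every algorithm has $\liminf_{t\to\infty}kt\,\Phi(t)\ge\ln k-4$.*

Suppose that $\mathbb E\Theta_x\le cx/k$ for all large $x$. By monotonicity, $\mathbb E\Theta_x$ is then finite for every $x$. As $N\to\infty$,
$$\sum_{t=0}^{N-1}\Phi(t)=\sum_x\frac{\mathbb E\min\{\Theta_x,N\}}{x^2}\le\sum_{x\le N}\frac{\mathbb E\Theta_x}{x^2}+\sum_{x>N}\frac N{x^2}\le\frac ck\ln N+O(1).$$
Claim 8 now gives $c\ge\ln k-4$, which is the lower bound of Theorem 4.

### 4.2 Upper Bound

Residue classes take the place of blocks, since they divide every prefix evenly. Let
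$$n=\Big\lfloor\frac k{\ln k+2}\Big\rfloor,\qquad b=\frac kn,\qquad j^*=\lfloor\log_2n\rfloor .$$
Then $\ln k+2\le b\le\ln k+2+o(1)$.

> **Algorithm $A_{\rm residue}$.** Choose level $j\in\{1,\ldots,j^*\}$ with probability $2^{1-j}/b$, and level $j=0$ otherwise. Choose a uniform set of $2^j$ residues modulo $n$, and open the boxes with these residues in increasing order. Every $k$-th step is reserved for a separate scan of the boxes $1,2,3,\ldots$.

Let $J$ be the least $j$ such that the agents of level at most $j$ together hold all residues, with $J=\infty$ if there is none. For $0\le j\le j^*$, an agent has level at most $j$ and holds a given residue with probability at least $(b-2+2j)/k$. Hence
$$\Pr[J>j]\le ne^{-b+2-2j}\le e^{-2j}/b .$$
It follows that
$$\mathbb E[2^J;\,J<\infty]\le1+\frac1b\sum_{j\ge0}(2e^{-2})^j\le1+\frac{1.4}b,\qquad\Pr[J=\infty]\le(2/n)^{2/\ln2}=o(k^{-2}).$$
If $J<\infty$, the first $M$ boxes are covered within $2^J\lceil M/n\rceil$ unreserved steps. In any case the scan covers them within $kM$ steps. So for large $k$,
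$$\mathbb C_k(A_{\rm residue},M)\le\frac k{k-1}\Big(1+\frac{1.4}b\Big)\Big(\frac{bM}k+1\Big)+o(1)\frac Mk\le(\ln k+4)\frac Mk+2 .$$
This completes the proof of Theorem 4.

# Appendix

## A Proof of Lemma 5

Let $a_{xy}$ be the total rate of the sets containing both $x$ and $y$. The indicators of $x\in U$ and $y\in U$ have covariance
$$c_{xy}=e^{-\lambda_x-\lambda_y}(e^{a_{xy}}-1).$$
Boxes with $\lambda_x=0$ contribute nothing to the variance, so we leave them out of this calculation.

Since $a_{xy}\le\lambda_y$, convexity gives $e^{a_{xy}}-1\le a_{xy}e^{\lambda_y}/\lambda_y$. Thus $c_{xy}\le a_{xy}e^{-\lambda_x}/\lambda_y$, and symmetrically $c_{xy}\le a_{xy}e^{-\lambda_y}/\lambda_x$. Taking the geometric mean of these bounds,
$$c_{xy}\le a_{xy}\sqrt{\frac{e^{-\lambda_x}}{\lambda_x}\cdot\frac{e^{-\lambda_y}}{\lambda_y}}\le\frac{a_{xy}}2\Big(\frac{e^{-\lambda_x}}{\lambda_x}+\frac{e^{-\lambda_y}}{\lambda_y}\Big).$$
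Each set has mass at most $h$, so $\int a_{xy}\,dy\le h\lambda_x$. Integrating over $x$ and $y$ gives $\operatorname{Var}|U|\le hm$. By Cauchy–Schwarz, $\Pr[U\ne\emptyset]\ge m/(m+h)$. ∎

## B Proof of Main Lemma

We may assume that $W$ is nonempty, and we intersect all sets with $W$. For a permutation $\pi$, let $S_\pi$ be the set it opens by time $\tau$, and $S'_\pi$ the set it opens during $(\tau,\tau+\delta]$. Then $|S_\pi|\le L$. Since $\tau$ is a multiple of $w$, also $|S'_\pi|\le\ell$.

Write $\lambda_x=\lambda_x(\tau)$. Let $V$ and $V'$ be the uncovered parts of $W$ at times $\tau$ and $\tau+\delta$. Since $\Pr[V=\emptyset]\ge1/\ell$, Lemma 5 gives $m_W\le L\ell$.

We will show that
$$e_W:=\mathbb E\big[\,|V|;\ V'=\emptyset\,\big]\le\tfrac12L^{1-\eta/10}. \tag{6}$$
This suffices, since Cauchy–Schwarz and Lemma 5 then give
$$\Pr[V'\neq\emptyset]\ge\frac{(m_W-e_W)^2}{m_W^2+Lm_W}\ge\frac{m_W}{m_W+L}-\frac{2e_W}L .$$

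### B.1 Conditioning on an uncovered box

For $x\in W$, delete all agents whose permutation has $x\in S_\pi$, and call what remains the *$x$-team*. Its law is that of the original team conditioned on $x\in V$. So for any event $\mathcal E$,
$$\mathbb E\big[\,|V|;\ \mathcal E\,\big]=\int_We^{-\lambda_x}\Pr[\mathcal E\text{ holds for the $x$-team}]\,dx. \tag{7}$$
Let $V_x\supseteq V$ and $V'_x\supseteq V'$ be the uncovered sets of the $x$-team at the two times.

Boxes with $\lambda_x>2L$ contribute at most $Ke^{-2L}=1/K$ to (7). Let $W_0$ consist of the other boxes of $W$, and fix $x\in W_0$.

For $y\in W$, let $a_y$ be the rate of permutations with $x,y\in S_\pi$. Then $d_y=\lambda_y-a_y$ is the rate of agents of the $x$-team that open $y$ by time $\tau$. We have
$$\int_Wa_y\,dy\le L\lambda_x\le2L^2. \tag{8}$$
Define the *neighbourhood* of $x$ to be $B=\{y\in W:d_y\le3\ell\}$. On $B$ we have $a_y\ge L/2-3\ell\ge L/3$, so (8) gives $|B|\le6L$.

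We call $V_x\cap B$ the *hole* of $x$. Set
$$r=L^{1-\eta/4},\qquad s_x=\Pr\big[\,|V_x\cap B|\le r\,\big].$$

### B.2 Small holes carry little mass

Let $F=V_x\setminus(V\cup B)$. A box $y\in W\setminus B$ lies in $F$ with probability $e^{-d_y}(1-e^{-a_y})\le L^{-3}a_y$. By (8), $\mathbb E|F|\le2/L$.

Harris's inequality states that increasing events of independent random variables are nonnegatively correlated. Both $\{V=\emptyset\}$ and $\{|V_x\cap B|\le r\}$ are increasing in the numbers of agents following each permutation. So they hold together with probability at least $s_x/\ell$. If also $|F|\le r$, then $|V_x|\le2r$. By Markov's inequality,
$$\Pr\big[\,|V_x|\le2r\,\big]\ge\frac{s_x}\ell-\frac2{Lr}.$$
Apply (7) with $\mathcal E=\{|V|\le2r\}$. Its left side is at most $2r$, and so
$$\int_{W_0}e^{-\lambda_x}s_x\,dx\le\ell\Big(2r+\frac{2m_W}{Lr}\Big)\le3r\ell. \tag{9}$$

### B.3 Large holes survive

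Fix $x\in W_0$ and consider only the $x$-team. Let $h=L^{\eta/2}$. Call an agent *heavy* if its permutation has $|S_\pi\cap B|>h$, and *light* otherwise. The total rate of heavy agents is at most
$$\frac1h\int_Bd_y\,dy\le\frac{18L\ell}h .$$
Let $H$ be the union of the sets $S'_\pi$ of the heavy agents. Then $\mathbb E|H|\le18L\ell^2/h$, and so
$$\Pr\big[\,|H|>r/2\,\big]\le36\,\ell^2L^{-\eta/4}. \tag{10}$$
Let $Z$ be the set of boxes in $B$ that no heavy agent opens by time $\tau+\delta$. If $|V_x\cap B|>r$ and $|H|\le r/2$, then $|V_x\cap Z|>r/2$.

Now condition on the heavy agents. This fixes $Z$ and leaves the law of the light agents unchanged. Each light agent opens mass at most $h+\ell\le2h$ in $Z$ by time $\tau+\delta$.

Let $u$ be the conditional expectation of $|V_x\cap Z|$. Between the two times, the rate of light agents that have opened a given box grows by at most $(1-\eta)\ell$. So the conditional expectation of $|V'_x\cap Z|$ is at least $L^{\eta-1}u$.

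If $u=0$, then $|V_x\cap Z|>r/2$ has conditional probability zero. Otherwise, Markov's inequality bounds this probability by $2u/r$, and Lemma 5 bounds the conditional probability of $V'_x\cap Z=\emptyset$ by $2hL^{1-\eta}/u$. The probability that both events occur is therefore at most
$$\min\Big\{\frac{2u}r,\ \frac{2hL^{1-\eta}}u\Big\}\le2\sqrt{\frac{hL^{1-\eta}}r}=2L^{-\eta/8}.$$
Removing the conditioning and using (10), for large $k$ we get
$$\Pr[V'_x=\emptyset]\le s_x+3L^{-\eta/8}.$$

Finally, (7), (9) and $m_W\le L\ell$ give
$$e_W\le\frac1K+3r\ell+3\ell L^{1-\eta/8},$$
which implies (6) for large $k$. ∎

## C Analysis of $A_{\rm repair}$

**Proof of Claim 7.** For both choices of parameters, $b=b_0-o(1)$ and $\mu_j=(1+o(1))b>0$. Put $\rho=gb/q$, so that
$$\ell+\ln\ell\le\rho\le(1+o(1))\ell .$$
A piece has length $\rho/g$, and a group has $qn/g=k/\rho$ pieces.

A block of group $j$ is missed by all agents in the first step with probability at most $e^{-\mu_j}$. A piece is missed by all agents in a stage devoted to its group with probability at most $e^{-\rho}\le1/(L\ell)$.

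Fix a block of group $j$. Let $N_j$ be the first stage by which each of its pieces has been swept in the second step. This is independent of the first step. The group is visited in stages $j,j+g,\ldots$, and $q\le gL/\ell$, so
$$\mathbb EN_j\le j+g\sum_{i\ge1}qe^{-i\rho}\le j+\frac{2g^2}{\ell^2}=j+o(1).$$

The number $N$ of stages needed to finish is at most the sum of these variables over the missed blocks. Therefore
$$\mathbb EN\le(1+o(1))\frac ng\sum_{j=1}^gje^{-\mu_j}=(1+o(1))\,ne^{-b}(g!)^{1/g}.$$
Since $ke^{-\Lambda}=L/\ell$, we have $ne^{-b}=(1+o(1))e^{\Lambda-b_0}/\ell$. Hence
$$\frac\rho g\,\mathbb EN\le(1+o(1))\,e^{\Lambda-b_0}\,\frac{(g!)^{1/g}}g=1+o(1).$$
The last equality is Stirling's formula for the first choice of parameters, and is immediate for the second. In particular $\mathbb EN=o(1)$. The expected cover time is thus at most
$$\Big\lceil\frac bw\Big\rceil+\Big\lceil\frac\rho{gw}\Big\rceil\mathbb EN\le(b_0+1+o(1))\frac Mk+2 .$$

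For the second bound, let $x$ lie in group $j$, and put $t_1=\lceil b/w\rceil$. An agent has opened $x$ by step $t\le t_1$ with probability at least $\frac{\mu_j}k\cdot\frac t{t_1}$. So
$$\mathbb T_k(A_{\rm repair},x)\le\sum_{t=0}^{t_1-1}e^{-\mu_jt/t_1}+e^{-\mu_j}\Big\lceil\frac\rho{gw}\Big\rceil\mathbb EN_j\le1+\frac{t_1}{\mu_j}+o(1)\Big(\frac Mk+1\Big).$$
This is at most $(1+o(1))M/k+2$. ∎

## D Lower Bounding $\Phi$

**Proof of Claim 8.** Use the Poisson team, with $L=\ln K$, $\ell=\ln L$ and boxes of mass $1$. Fix $t\ge1$, and let $\lambda_y$ be the rate of agents that open $y$ within $t$ steps. Then $\sum_y\lambda_y\le Kt$. Put
$$m_x=\sum_{y\le x}e^{-\lambda_y},\qquad f_x=\frac{m_x}{m_x+t}.$$
Lemma 5 and (1) give $\Pr[\Theta_x>t]\ge f_x-\varepsilon$.

We have $m_x\le x$ and $m_x\to\infty$. Let $x_0$ be the largest $x$ with $m_x\le t$, and $x_1\ge\lfloor Lt\rfloor$ the largest with $m_x\le Lt$. Set
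$$u=\frac{Kt}{x_1},\qquad\varphi=\frac1{x_1}\sum_{x\le x_1}f_x>0 .$$
For $x>x_1$ we have $f_x\ge1-1/L$. Splitting the sum that defines $\Phi(t)$ at $x_1$,
$$Kt\,\Phi(t)\ge Kt\,\frac{1+\varphi-1/L-2\varepsilon}{x_1+1}\ge\frac{x_1}{x_1+1}\Big(1-\frac1L-2\varepsilon\Big)\,u(1+\varphi). \tag{11}$$

We show that $u(1+\varphi)\ge L-\ln8$. The average of $\lambda_y$ over $y\le x_1$ is at most $u$, so $x_1e^{-u}\le m_{x_1}\le Lt$. This gives $ue^u\ge K/L$, and hence $u\ge4\ell$ for large $k$.

Next, write
$$x_1\varphi=\sum_{y\le x_1}e^{-\lambda_y}c_y,\qquad\text{where}\quad c_y=\sum_{x=y}^{x_1}\frac1{m_x+t}.$$
For $y\le x_0$ we have $c_y\ge(x_0-y+1)/(2t)$. For $x_0<y\le x_1$ we have $c_y\ge(x_1-y+1)/(2Lt)$. Since $f_x>1/2$ beyond $x_0$, we also have $x_1-x_0\le2\varphi x_1$. Using $x_0!\,(x_1-x_0)!\ge x_1!/2^{x_1}\ge(x_1/2e)^{x_1}$, we obtain
$$\Big(\prod_{y\le x_1}c_y\Big)^{1/x_1}\ge\frac{x_1}{4et}\,L^{-2\varphi}.$$
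The inequality of arithmetic and geometric means now gives $u\varphi\ge Ke^{-u}L^{-2\varphi}/(4e)$. That is,
$$u+2\varphi\ell+\ln(u\varphi)\ge L-\ln(4e).$$
Since $2\varphi\ell\le u\varphi/2$ and $\ln(u\varphi)\le u\varphi/2+\ln2-1$, we get $u(1+\varphi)\ge L-\ln8$.

Substituting in (11) and letting $t\to\infty$,
$$\liminf_{t\to\infty}kt\,\Phi(t)\ge\frac kK\Big(1-\frac1L-2\varepsilon\Big)(L-\ln8)\ge\ln k-\ln8-1-o(1).$$
This exceeds $\ln k-4$ for large $k$. ∎
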